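# Optimal Barriers with a Global Taylor Bound for Variable Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd's logarithmic barrier for one parent variable with $r$ children has parameter $2r$. It also satisfies a global Taylor inequality, which says that every full Newton step ending inside the cone reduces the Newton decrement to at most its square. We show that the least parameter of a self-concordant barrier for this cone with the same property is exactly $s^3+1$, where $s^3-s^2+s=r$. This value is $r+(1+o(1))r^{2/3}$, and it is attained by an explicit barrier whose Hessian has the same sparsity as Todd's. For the dual cone, which is the epigraph of the $\ell_1$-norm up to a linear map, the least parameter is of order $r^3$. Since $(1+o(1))n^3$ suffices for every proper cone in $\mathbb R^n$, this order is the worst possible. Without the Taylor inequality, the optimal parameter of both cones is $r+1$. The lower bounds concern the inequality for steps of all lengths, and are not bounds on iteration counts.

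**Key words:** variable upper bounds, self-concordance, barrier parameter, Newton's method, lower bounds.

**Running Header:** Barriers with a Global Taylor Bound

## 1 Introduction

This paper determines how far the barrier in Todd's analysis [13] of variable upper bounds can be improved if its central estimate is to be kept. That analysis, which builds on work of Freund and Todd [2] for simple bounds, concerns the cone
$$C:=\{x:\ 0\le x_j\le x_k\ \ (j\in J(k),\,k\in K),\quad x_\ell\ge0\ \ (\ell\in L)\}.$$
Here $K$ indexes the parents, the disjoint nonempty sets $J(k)$ index their children, and $L$ indexes the other variables. We omit free variables, which do not enter the barrier. Thus $C$ is a product of half-lines and cones
$$C_r:=\{x\in\mathbb R^{r+1}:\ 0\le x_j\le x_0,\ \ j=1,\dots,r\}.$$
With $\mathbf e_j$ denoting the unit vectors, the dual of $C_r$ is
$$C_r^*=\operatorname{cone}\{\mathbf e_j,\ \mathbf e_0-\mathbf e_j:\ j=1,\dots,r\}.$$
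Up to linear maps, $C_r$ and $C_r^*$ are the epigraphs of the $\ell_\infty$-norm and the $\ell_1$-norm on $\mathbb R^r$.

Let $F$ be a self-concordant barrier, let $\|h\|_x:=(h^\top\nabla^2F(x)h)^{1/2}$, and let $\|\cdot\|_x^*$ be the dual norm. The *Taylor constant* $\kappa(F)$ is the least $\kappa\in[0,\infty]$ such that
$$\|\nabla F(x)-\nabla F(\hat x)-\nabla^2F(\hat x)(x-\hat x)\|_x^*\le\kappa\,\|x-\hat x\|_{\hat x}^2\tag{1.1}$$
for all interior points $x$ and $\hat x$. For a suitable $c$, the move from $\hat x$ to $x$ is the Newton step for $c^\top x+F(x)$. The two norms in (1.1) are then the Newton decrements after and before the step.

Theorem 2.2 of [13] states that the logarithmic barrier for $C$ has $\kappa\le1$. The same holds for the logarithmic barrier of any polyhedral cone (compare Roos and Vial [12]), and for self-scaled barriers by work of Nesterov and Todd [10]. The logarithmic barriers for $C_r$ and $C_r^*$ have parameters $2r$ and $2^r$. Todd also examined a candidate with one logarithm per child, and showed that it is not self-concordant.

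If self-concordance alone is required, the optimal parameter of both cones is $r+1$; see Nesterov and Nemirovskii [9] and Hildebrand [3]. In that generality, Hildebrand [5] has found the worst case of a Newton step of local length below one. Other lower bounds on the parameter, such as those in [11, 14], cannot exceed the dimension, since every proper cone in $\mathbb R^n$ has a barrier with parameter $n$ [1, 4]. We know of no earlier lower bound that takes (1.1) into account.

To state our results, for $m\ge1$ let $s\ge1$ be the unique real root of $s^3-s^2+s=m$, and put
$$b(m):=s^2-s+1,\qquad\Gamma(m):=m+b(m)=s^3+1.\tag{1.2}$$
Then $m=s\,b(m)$, $1\le b(m)\le m$, and $b(m)\sim m^{2/3}$. Also let
$$N(m,b):=\frac1b\Big(m+\frac{(m-b)^2}{b}\Big)^{1/2},\qquad0<b\le m.\tag{1.3}$$
This function is strictly decreasing in $b$, and substituting $m=s\,b(m)$ gives $N(m,b(m))=1$. We prove the following.

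- The least parameter of a barrier for $C$ with $\kappa\le1$ is $\sum_{k\in K}\Gamma(|J(k)|)+|L|$ (Theorem 3.1).
- For $1\le b\le b(r)$, the least Taylor constant of a barrier for $C_r$ with parameter $r+b$ is $N(r,b)$ (Theorem 3.2).
- Every barrier for $C_r^*$ with $\kappa\le1$ has parameter at least $(\frac1{27}-o(1))r^3$ (Theorem 3.3). Every proper cone in $\mathbb R^n$ has such a barrier with parameter $(1+o(1))n^3$ (Theorem 2.2).

The lower bounds assume no symmetry, separability or logarithmic homogeneity of the barrier. We do not close the gap of a factor 27 in the last item.

Section 2 constructs the barriers and proves one inequality on growth near the boundary. Section 3 derives all the lower bounds from it, and Section 4 discusses what they mean for algorithms.

## 2 Analysis

Section 2.1 collects standard facts. Sections 2.2 and 2.3 give the upper bounds, for $C_r$ and for general cones. Section 2.4 introduces growth exponents, and Section 2.5 shows how (1.1) constrains them.

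### 2.1 Barriers and Taylor remainders

Let $\mathcal K\subseteq\mathbb R^n$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Write $x\preceq x'$ if $x'-x\in\mathcal K$. A *$\nu$-barrier* for $\mathcal K$ is a $C^3$ function $F$ on $\operatorname{int}\mathcal K$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3,\qquad\|\nabla F(x)\|_x^*\le\sqrt\nu.$$
It is *logarithmically homogeneous* if $F(\lambda x)=F(x)-\nu\ln\lambda$ for $\lambda>0$. We write
$$g:=-\nabla F,\qquad R(x,\hat x):=g(x)-g(\hat x)+\nabla^2F(\hat x)(x-\hat x).$$
Logarithmic homogeneity gives $\nabla^2F(x)x=g(x)$ and $\|x\|_x^2=\nu$, and so implies the bound on the gradient.

We use the following known facts. For (B1)–(B4) see [9, Chapter 2] and [8, Chapter 5], and for (B5) see [1, 4].

(B1) If $\|h\|_x<1$, then $x+h\in\operatorname{int}\mathcal K$.

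(B2) If $h\in\mathcal K$, then $\|h\|_x\le g(x)^\top h$.

(B3) $g(x)^\top x\le\nu$.

(B4) If $\rho:=\|x-\hat x\|_{\hat x}<1$, then $\|R(x,\hat x)\|_x^*\le\rho^2/(1-\rho)^2$.

(B5) $\mathcal K$ has a logarithmically homogeneous $n$-barrier.

By (B2), $F$ is nonincreasing with respect to $\preceq$. By (B3), $F(x)-F(\lambda x)\le\nu\ln\lambda$ for $\lambda\ge1$. Hence
$$\lambda^{-1}x\preceq x'\preceq\lambda x\quad\text{implies}\quad|F(x)-F(x')|\le\nu\ln\lambda.\tag{2.1}$$

Inequality (1.1) is equivalent to
$$R(x,\hat x)^\top h\le\kappa\,\|x-\hat x\|_{\hat x}^2\,\|h\|_x\quad\text{for all }h.\tag{2.2}$$
The next statements are immediate from this form.

**Proposition 2.1** *Let $F$ be a $\nu$-barrier.*

*(i) For $c\ge1$, $cF$ is a $c\nu$-barrier, and $\kappa(cF)=\kappa(F)/\sqrt c$.*

*(ii) Composing $F$ with a linear automorphism of the cone preserves $\nu$ and $\kappa(F)$.*

*(iii) If the cone is a product, fixing the variables of all factors but one gives a $\nu$-barrier for that factor with Taylor constant at most $\kappa(F)$.*

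*(iv) For a sum of barriers in disjoint sets of variables, the parameters add, and the Taylor constant is at most the largest of those of the summands.* □

### 2.2 A family of barriers for int $C_r$

For $1\le b\le r$ define
$$\Psi_b(x):=-\sum_{j=1}^r\big[\ln x_j+\ln(x_0-x_j)\big]+(r-b)\ln x_0.\tag{2.3}$$
The case $b=r$ is Todd's barrier. The case $b=1$ is the known barrier of optimal parameter (see [3] and [6, Section 3.4]).

**Theorem 2.1** *For $1\le b\le r$, $\Psi_b$ is a logarithmically homogeneous $(r+b)$-barrier for $C_r$, and $\kappa(\Psi_b)\le\max\{1,N(r,b)\}$.*

**Proof.** Homogeneity is clear. Since
$$\Psi_b(x)\ge-b\ln x_0-\sum_j\ln\min\{x_j,x_0-x_j\},$$
the function tends to $+\infty$ at the boundary.

Fix $x$ and $h$, and put
$$\alpha_0:=\frac{h_0}{x_0},\qquad\alpha_j:=\frac{h_j}{x_j},\qquad\alpha_j':=\frac{h_0-h_j}{x_0-x_j}.$$
Let $M_j$ be the larger and $m_j$ the smaller of $\alpha_j,\alpha_j'$. As $\alpha_0$ is a convex combination of these numbers, $m_j\le\alpha_0\le M_j$. Thus every term is nonnegative in
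$$h^\top\nabla^2\Psi_b(x)h=b\alpha_0^2+\sum_j(M_j^2+m_j^2-\alpha_0^2).\tag{2.4}$$
Because $b\ge1$, the right side is at least $M_j^2+m_j^2$ for each $j$, so the Hessian is positive definite.

From now on let $\|h\|_x=1$. Then all of $\alpha_0,\alpha_j,\alpha_j'$ lie in $[-1,1]$. If $\alpha_0\le0$ we have $m_j^2\ge\alpha_0^2$, and so
$$b\alpha_0^2+\sum_jM_j^2\le1\qquad(\alpha_0\le0).\tag{2.5}$$

Since $h$ can be replaced by $-h$, self-concordance amounts to
$$b\alpha_0^3+\sum_j(M_j^3+m_j^3-\alpha_0^3)\le1.\tag{2.6}$$
If $\alpha_0\le0$, the left side is at most $\sum M_j^3\le\sum M_j^2\le1$. If $\alpha_0>0$, let $Y:=\alpha_0^2+\sum(M_j^2-\alpha_0^2)$, which lies in $[0,1]$. The function $y\mapsto(\alpha_0^2+y)^{3/2}-\alpha_0^3$ is convex and vanishes at $0$, so it is superadditive on $y\ge0$. Therefore
$$\alpha_0^3+\sum_j(M_j^3-\alpha_0^3)\le Y^{3/2}\le Y.$$
The left side of (2.6) is thus at most $Y+(b-1)\alpha_0^2+\sum m_j^2=1$.

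Now let $\kappa:=\max\{1,N(r,b)\}$, take $\hat x\in\operatorname{int}C_r$, and put $d:=x-\hat x$ and
$$\delta_0:=\frac{d_0}{\hat x_0},\qquad\delta_j:=\frac{d_j}{\hat x_j},\qquad\delta_j':=\frac{d_0-d_j}{\hat x_0-\hat x_j}.$$
As before, $\delta_0$ lies between $\delta_j$ and $\delta_j'$, so $\delta_j^2+\delta_j'^2\ge\delta_0^2$. Applying the identity
$$\frac1a-\frac1{\hat a}+\frac{a-\hat a}{\hat a^2}=\frac1a\Big(\frac{a-\hat a}{\hat a}\Big)^2$$
to each logarithm in (2.3) gives
$$R(x,\hat x)^\top h=\sum_j(\delta_j^2\alpha_j+\delta_j'^2\alpha_j')-(r-b)\delta_0^2\alpha_0.$$
Let $M$ be the mean of the $M_j$. Since $\kappa\ge1\ge M_j$,
$$\begin{aligned}\kappa\|d\|_{\hat x}^2-R(x,\hat x)^\top h&=\sum_j\big[\delta_j^2(\kappa-\alpha_j)+\delta_j'^2(\kappa-\alpha_j')\big]-(r-b)\delta_0^2(\kappa-\alpha_0)\\&\ge\delta_0^2\big[\kappa b-rM+(r-b)\alpha_0\big].\end{aligned}$$
It remains to prove
$$rM-(r-b)\alpha_0\le\kappa b.\tag{2.7}$$

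If $\alpha_0\le0$, then (2.5) gives $b\alpha_0^2+rM^2\le1$. By the Cauchy–Schwarz inequality, the left side of (2.7) is at most $(r+(r-b)^2/b)^{1/2}=bN(r,b)$.

If $\alpha_0>0$, then $\alpha_0\in[0,M]$, and (2.4) gives $rM^2-(r-b)\alpha_0^2\le1$. Consider the convex function
$$q(\theta):=(rM-(r-b)\theta)^2-\kappa^2b^2\big(rM^2-(r-b)\theta^2\big).$$
We have $q(0)=rM^2(r-\kappa^2b^2)\le0$ and $q(M)=b^2M^2(1-\kappa^2b)\le0$. Hence $q(\alpha_0)\le0$, which gives (2.7). □

### 2.3 Taylor bounds for general cones

A logarithmically homogeneous barrier always has a finite Taylor constant, so some multiple of it satisfies Todd's inequality.

**Theorem 2.2** *Every logarithmically homogeneous $\nu$-barrier $F$ has $\kappa(F)\le(\sqrt\nu+\frac52)^2$. Consequently, every proper cone in $\mathbb R^n$ has a logarithmically homogeneous barrier with $\kappa\le1$ and parameter $n(\sqrt n+\frac52)^4$.*

**Proof.** Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the local inner product and norm at $\hat x$. Let $d:=x-\hat x$ and $\rho:=\|d\|$, and suppose $\|h\|_x\le1$. By (B1), $x\pm h\in\mathcal K$, so (B2) at $\hat x$ gives
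$$\|h\|-\|x\|\le\|x\pm h\|\le\langle\hat x,x\pm h\rangle.$$
We choose the sign that makes the right side smaller. Since $\|\hat x\|=\sqrt\nu$ and $\|x\|\le\sqrt\nu+\rho$, we get
$$\|h\|+|\langle\hat x,h\rangle|\le\|x\|+\langle\hat x,x\rangle\le(\sqrt\nu+1)(\sqrt\nu+\rho).$$
Now $R(x,\hat x)^\top h=g(x)^\top h-\langle\hat x,h\rangle+\langle d,h\rangle$, and so
$$\|R(x,\hat x)\|_x^*\le\sqrt\nu+\max\{1,\rho\}(\sqrt\nu+1)(\sqrt\nu+\rho).\tag{2.8}$$

Let $w:=\sqrt\nu+\frac32$. The right side of (2.8) is at most $w^2\max\{1,\rho^2\}$. If $\rho\ge w/(w+1)$, this is at most $(w+1)^2\rho^2$. For smaller $\rho$, (B4) gives the same bound. The last assertion follows from (B5) and Proposition 2.1(i). □

### 2.4 Growth exponents

An arbitrary barrier need not have an asymptotic expansion at the boundary. We therefore use its average rate of growth over many scales, in the spirit of the Lelong number in complex analysis.

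Fix $\mathcal K$, $\nu$ and a finite $\kappa$. Let $\mathcal B$ be the set of all $\nu$-barriers for $\mathcal K$ with Taylor constant at most $\kappa$, and assume that $\mathcal B$ is nonempty. Fix $z\in\operatorname{int}\mathcal K$. For a convex cone $P$ with $0\in P\subseteq\mathcal K$, and for $t\ge0$, define
$$D_P(t):=\inf_{F\in\mathcal B,\ p\in P}\big[F(p+z)-F(p+e^tz)\big],\qquad\mu(P):=\liminf_{t\to\infty}\frac{D_P(t)}t.$$
By monotonicity and (2.1), $0\le D_P(t)\le\nu t$, so $0\le\mu(P)\le\nu$. Also by (2.1), changing $z$ changes $D_P$ by a bounded amount, so $\mu(P)$ does not depend on $z$.

Both $\mathcal B$ and $P$ are invariant under dilations of the space. Hence, for $F\in\mathcal B$, $p\in P$ and real $t,t'$ with $0\le t'-t\le T$,
$$F(p+e^tz)-F(p+e^{t'}z)\ge D_P(t'-t)\ge\mu(P)(t'-t)-o(T)\tag{2.9}$$
as $T\to\infty$. The error term is uniform in $F$, $p$, $t$ and $t'$, because for each $\epsilon>0$ the function $D_P(t)-(\mu(P)-\epsilon)t$ is bounded below.

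**Proposition 2.2** *If $P$ does not meet $\operatorname{int}\mathcal K$, then $\mu(P)\ge1$.*

**Proof.** Let $x=p+e^tz$. As $x-e^tz$ is not interior, (B1) and (B2) give
$$-\frac{d}{dt}F(p+e^tz)=g(x)^\top(e^tz)\ge\|e^tz\|_x\ge1.\qquad\square$$

We shall need the rate $\mu(P)$ to be nearly attained on two intervals at once. This follows from a concatenation argument of a kind standard in ergodic theory.

**Proposition 2.3** *For each $T>1$ there are $F\in\mathcal B$ and $p\in P$ such that*
$$F(p+z)-F(p+e^tz)\le\mu(P)t+1\quad\text{for both }t=T\text{ and }t=T^2.$$

**Proof.** Suppose not, and take any $F\in\mathcal B$ and $p\in P$. By dilation invariance, each real number is the left end of an interval, of length $\ell\in\{T,T^2\}$, on which $t\mapsto F(p+e^tz)$ decreases by at least $(\mu(P)+T^{-2})\ell$. Laying such intervals end to end from $0$ covers all of $[0,t]$ except a part of length at most $T^2$. Thus $D_P(t)\ge(\mu(P)+T^{-2})(t-T^2)$ for all $t$, contrary to the definition of $\mu(P)$. □

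### 2.5 Exponents at opposite faces

The next theorem is the source of all our lower bounds. It applies (1.1) to steps that start near one face and end near an opposite one.

**Theorem 2.3** *Let $\mathcal B$ and $P$ be as in Section 2.4, and let $u,v\in\mathcal K$ satisfy $u+v\in\operatorname{int}\mathcal K$. Suppose that*
$$\mu(P+\mathbb R_+u)\ge m\quad\text{and}\quad\mu(P+\mathbb R_+v)\ge m,$$
*where $m\ge1$. Then $\delta:=\mu(P)-m$ is positive, and if $\delta\le m$ then $\kappa\ge N(m,\delta)$. In particular, if $\kappa=1$ then $\mu(P)\ge\Gamma(m)$.*

**Proof.** Take $z:=u+v$ and write $\mu:=\mu(P)$. For large $T$, choose $F$ and $p$ by Proposition 2.3, and define
$$X(\alpha,\beta):=p+e^\alpha u+e^\beta v\in\operatorname{int}\mathcal K,\qquad\phi(\alpha,\beta):=F(X(0,0))-F(X(\alpha,\beta)).$$
All error terms below refer to $T\to\infty$ and are uniform in the arguments of $\phi$.

*Step 1: properties of $\phi$.* Subscripts on $\phi$ denote partial derivatives. We have $\phi_1=g(X)^\top(e^\alpha u)$ and $\phi_2=g(X)^\top(e^\beta v)$, and both lie in $[0,\nu]$ by (B2) and (B3). The Gram matrix $S$ of $e^\alpha u$ and $e^\beta v$, in the local inner product at $X$, has entries
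$$S_{11}=\phi_1-\phi_{11},\qquad S_{12}=-\phi_{12},\qquad S_{22}=\phi_2-\phi_{22}.\tag{2.10}$$
By (B2), these are at most $\nu^2$ in absolute value.

The choice of $F$ and $p$, together with (2.9), gives
$$\phi(t,t)\le\mu t+1\quad(t=T,\,T^2),\qquad\phi(t,t)\ge\mu t-o(T)\quad(0\le t\le T).\tag{2.11}$$
If $\alpha\le\beta$, then $X(\alpha,\beta)\preceq(p+e^\beta v)+e^\alpha z\preceq2X(\alpha,\beta)$. We can therefore use (2.1), and then (2.9) for the cone $P+\mathbb R_+v$. For $U\in\{T,T^2\}$ this gives
$$\phi(\alpha',\beta)-\phi(\alpha,\beta)\ge m(\alpha'-\alpha)-o(U)\quad\text{if }\alpha\le\alpha'\le\beta,\ \ \alpha'-\alpha\le U.\tag{2.12}$$
In the same way,
$$\phi(\alpha,\beta')-\phi(\alpha,\beta)\ge m(\beta'-\beta)-o(U)\quad\text{if }\beta\le\beta'\le\alpha,\ \ \beta'-\beta\le U.\tag{2.13}$$

*Step 2: averages.* Let $(\alpha,\beta)$ be uniform on the triangle $0\le\beta\le\alpha\le T$. Independently, let $\gamma$ be uniform on $[2T,T^2]$. Put
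$$x:=X(\alpha,\beta),\qquad\hat x:=X(\alpha,\gamma).$$
From here on, $S$ and the derivatives of $\phi$ are evaluated at $(\alpha,\gamma)$ if they carry a hat, and at $(\alpha,\beta)$ otherwise.

By (2.11) and (2.12),
$$\phi(T,\beta)-\phi(\beta,\beta)\le\mu T-m(T-\beta)-\mu\beta+o(T)=\delta(T-\beta)+o(T).$$
This inequality, (2.13) and (2.12) give, respectively,
$$\begin{aligned}A&:=\mathbb E\,\phi_1=\frac2{T^2}\int_0^T[\phi(T,\beta)-\phi(\beta,\beta)]\,d\beta\le\delta+o(1),\\B&:=\mathbb E\,\phi_2=\frac2{T^2}\int_0^T[\phi(\alpha,\alpha)-\phi(\alpha,0)]\,d\alpha\ge m-o(1),\\Q&:=\mathbb E\,\hat\phi_1=\mathbb E_\gamma\,\frac2{T^2}\int_0^T[\phi(T,\gamma)-\phi(\beta,\gamma)]\,d\beta\ge m-o(1).\end{aligned}\tag{2.14}$$
In particular $\delta\ge0$.

The first derivatives of $\phi$ are bounded by $\nu$. One integration therefore shows that each $\mathbb E\,\phi_{ij}$ is $O(1/T)$. It also shows that $\mathbb E_\gamma\hat\phi_{12}$ and $\mathbb E_\gamma\hat\phi_{22}$ are $O(1/T^2)$ for each fixed $\alpha$.

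For every $\alpha\in[0,T]$ we have $\phi(\alpha,2T)\ge0$. By (2.11) and (2.12) we also have
$$\phi(\alpha,T^2)\le\mu T^2-m(T^2-\alpha)+o(T^2)=\delta T^2+o(T^2).$$
Hence
$$\mathbb E_\gamma\hat S_{22}=\frac{\phi(\alpha,T^2)-\phi(\alpha,2T)}{T^2-2T}+o(1)\le\delta+o(1)\quad\text{for every }\alpha\in[0,T].\tag{2.15}$$
(The range of $\gamma$ was made much longer than that of $\alpha$ so that this holds for every $\alpha$, rather than on average.)

*Step 3: the Taylor inequality.* Fix real $\xi,\zeta$ and let $h:=\xi e^\alpha u+\zeta e^\beta v$. With $\theta:=e^{\beta-\gamma}\le e^{-T}$, we have $x-\hat x=-(1-\theta)e^\gamma v$. Thus $\|x-\hat x\|_{\hat x}^2\le\hat S_{22}$, and
$$R(x,\hat x)^\top h=\xi\phi_1+\zeta\phi_2-\xi\hat\phi_1-\zeta\theta\hat\phi_2-(1-\theta)(\xi\hat S_{12}+\zeta\theta\hat S_{22}).$$
Inequality (2.2) now gives
$$\xi(\phi_1-\hat\phi_1+\hat\phi_{12})+\zeta\phi_2\le\kappa\,\hat S_{22}\,\|h\|_x+o(1).$$
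The norm $\|h\|_x$ is bounded and does not depend on $\gamma$. We average first over $\gamma$, using (2.15), and then over $(\alpha,\beta)$. By (2.10),
$$(\mathbb E\|h\|_x)^2\le\mathbb E\|h\|_x^2=\xi^2A+\zeta^2B+o(1).$$
Let $T\to\infty$ along a sequence on which $A$, $B$ and $Q$ converge, and use the same letters for the limits. We obtain
$$\xi(A-Q)+\zeta B\le\kappa\delta\,(\xi^2A+\zeta^2B)^{1/2}\quad\text{for all }\xi,\zeta,$$
where $0\le A\le\delta$ and $B,Q\ge m$ by (2.14).

Take $\xi=-\omega$ with $\omega\ge0$, and $\zeta=(m/B)^{1/2}$. Then
$$\omega(m-\delta)+m\le\kappa\delta\,(\omega^2\delta+m)^{1/2}.$$
The choice $\omega=0$ shows that $\delta>0$. If $\delta\le m$, the choice $\omega=(m-\delta)/\delta$ gives $N(m,\delta)\le\kappa$.

Finally, suppose $\kappa=1$. Then either $\delta>m\ge b(m)$, or $N(m,\delta)\le1=N(m,b(m))$. In both cases $\delta\ge b(m)$. □

## 3 Lower bounds

We apply Theorem 2.3 once to $C_r$, and $r$ times in succession to $C_r^*$.

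### 3.1 The cone of variable upper bounds

Let $\mathcal K=C_r$ and $\mu_0:=\mu(\{0\})$. We use the extreme ray on which all children vanish and the one on which they all equal their parent. The estimate near each ray adapts the usual lower bound at a simple vertex [9, Proposition 2.3.6].

**Proposition 3.1** *We have $\mu_0>r$, and if $\mu_0\le2r$ then $\kappa\ge N(r,\mu_0-r)$. If $\kappa=1$, then $\mu_0\ge\Gamma(r)$.*

**Proof.** Let $u:=\mathbf e_0$, $v:=\mathbf e_0+\dots+\mathbf e_r$ and $z:=u+v$. Put $m:=\min\{r,\mu_0\}$, which is at least $1$ by Proposition 2.2. We claim that $\mu(\mathbb R_+u)\ge m$. Take $F\in\mathcal B$ and $\pi\ge0$, and consider $x=\pi u+\sigma z$ for $\sigma>0$.

First suppose $\sigma\le\pi$. For $j\ge1$, the vector $\mathbf e_0+\mathbf e_j$ lies in $C_r$, and $x-\sigma(\mathbf e_0+\mathbf e_j)$ has $j$th component zero. So (B1) and (B2) give $\sigma g(x)^\top(\mathbf e_0+\mathbf e_j)\ge1$. These $r$ vectors sum to $v+(r-1)u$, and $\pi g(x)^\top u\le\nu$ by (B3). Therefore
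$$-\frac{dF(x)}{d\ln\sigma}=\sigma g(x)^\top z\ge\sigma g(x)^\top v\ge r-r\nu\sigma/\pi.$$
On an interval of $\ln\sigma$ of length $t_1$ in this range, $F$ decreases by at least $rt_1-r\nu$.

Next suppose $\sigma\ge\pi$. Then $\sigma z\preceq x\preceq2\sigma z$. By (2.1), on an interval of $\ln\sigma$ of length $t_2$ in this range, $F$ decreases by at least $D_{\{0\}}(t_2)-2\nu\ln2$.

Splitting $[0,t]$ into these two ranges gives $D_{\mathbb R_+u}(t)\ge mt-o(t)$, which proves the claim. The automorphism $x_j\mapsto x_0-x_j$ $(j\ge1)$ exchanges $u$ and $v$, so $\mu(\mathbb R_+v)\ge m$ as well.

Theorem 2.3 with $P=\{0\}$ now gives $\mu_0>m$. Hence $m=r$, and the other conclusions of that theorem complete the proof. □

**Theorem 3.1** *The least $\nu$ for which $C$ has a $\nu$-barrier with $\kappa\le1$ is*
$$\nu^*:=\sum_{k\in K}\Gamma(|J(k)|)+|L|.$$
*It is attained by the logarithmically homogeneous barrier*
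$$\Psi(x)+\sum_{k\in K}\big(|J(k)|-b(|J(k)|)\big)\ln x_k,\tag{3.1}$$
*where $\Psi$ is the logarithmic barrier for $C$.*

**Proof.** Theorem 2.1 and Proposition 2.1(iv) show that (3.1) has the stated properties.

Conversely, let $F$ be a $\nu$-barrier for $C$ with $\kappa(F)\le1$, and let $z\in\operatorname{int}C$. Pass from $z$ to $e^tz$ by scaling the variables of one factor of $C$ at a time. By Proposition 2.1(iii), each move decreases $F$ by at least the quantity $D_{\{0\}}(t)$ of that factor. This is at least $\Gamma(r)t-o(t)$ for a factor $C_r$, by Proposition 3.1, and at least $t-o(t)$ for a half-line, by Proposition 2.2. Thus
$$\nu t\ge F(z)-F(e^tz)\ge\nu^*t-o(t).\qquad\square$$

For a single family, the three parameters compare as follows.

| Children $r$ | Optimum for self-concordance alone | Optimum with $\kappa\le1$ | Barrier of [13] |
|---|---|---|---|
| 6 | 7 | 9 | 12 |
| 21 | 22 | 28 | 42 |
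| 910 | 911 | 1001 | 1820 |

We can also find the best Taylor constant for every parameter between $r+1$ and $\Gamma(r)$.

**Theorem 3.2** *For $1\le b\le b(r)$, the least Taylor constant of an $(r+b)$-barrier for $C_r$ is $N(r,b)$, and $\Psi_b$ attains it.*

**Proof.** Since $N(r,b)\ge1$, Theorem 2.1 gives $\kappa(\Psi_b)\le N(r,b)$. Suppose that some $(r+b)$-barrier has finite Taylor constant $\kappa$. For the corresponding class $\mathcal B$ we have $0<\mu_0-r\le b\le r$. Proposition 3.1 gives $\kappa\ge N(r,\mu_0-r)\ge N(r,b)$. □

In particular, every barrier for $C_r$ with the optimal parameter $\nu=r+1$ has $\kappa\ge(r^2-r+1)^{1/2}$. The bound $\kappa\le(1+o(1))\nu$ of Theorem 2.2 is therefore asymptotically exact.

### 3.2 The dual cone

A cross-section of $C_r^*$ is a cross-polytope, and its vertex figures are again cross-polytopes. Opposite vertices are thus available at each of $r$ levels.

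**Theorem 3.3** *If $C_r^*$ has a $\nu$-barrier with $\kappa\le1$, then $\nu\ge\Gamma^r(1)$, where $\Gamma^r$ is the $r$th iterate of $\Gamma$. Moreover,*
$$\Gamma^r(1)\ge1+\Big(\frac{r+3}4\Big)^3\qquad\text{and}\qquad\Gamma^r(1)=\Big(\frac1{27}+o(1)\Big)r^3.$$

**Proof.** Take $\mathcal K=C_r^*$ and $\kappa=1$. Let $u_j:=\mathbf e_j$ and $v_j:=\mathbf e_0-\mathbf e_j$, so that $u_j+v_j=\mathbf e_0\in\operatorname{int}C_r^*$ for every $j$. Let $\mathcal P_k$ be the family of cones generated by one vector from each of the pairs $\{u_j,v_j\}$, $1\le j\le k$. The only member of $\mathcal P_0$ is $\{0\}$. We show by downward induction on $k$ that
$$\mu(P)\ge\Gamma^{r-k}(1)\quad\text{for all }P\in\mathcal P_k.\tag{3.2}$$

Let $P\in\mathcal P_r$, and let $I$ be the set of $j$ for which $v_j$ was chosen. The nonzero vector $\mathbf e_0+\sum_{j\in I}\mathbf e_j$ lies in $C_r$ and is orthogonal to $P$. So $P$ does not meet $\operatorname{int}C_r^*$, and Proposition 2.2 gives (3.2) for $k=r$.

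If $P\in\mathcal P_k$ with $k<r$, then $P+\mathbb R_+u_{k+1}$ and $P+\mathbb R_+v_{k+1}$ belong to $\mathcal P_{k+1}$. Theorem 2.3 with $m=\Gamma^{r-k-1}(1)$ gives (3.2) for $P$. Taking $k=0$, we find $\nu\ge\mu(\{0\})\ge\Gamma^r(1)$.

To estimate the iterates, write $\Gamma^k(1)=s_k^3+1$. Then $s_1=1$, and (1.2) gives $s_k^3=s^3-s^2+s-1$ for $s=s_{k+1}$. Hence
$$(s-\tfrac14)^3-s_k^3=\frac{16s^2-52s+63}{64}>0.$$
So $s_{k+1}\ge s_k+\frac14$, and $s_r\ge(r+3)/4$. The same relation gives $s_k=s_{k+1}-\frac13+O(1/s_{k+1})$, and therefore $s_r/r\to\frac13$. □

With Theorem 2.2, this shows that the infimum of the parameters of barriers for $C_r^*$ with $\kappa\le1$ is $\Theta(r^3)$. The worst case over all proper cones in $\mathbb R^n$ is $\Theta(n^3)$. The ordinary optimal parameter of a logarithmically homogeneous barrier is the same for a cone and its dual. Under Todd's inequality, one can be linear in the dimension while the other is cubic.

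## 4 Algorithms

### 4.1 Path-following with the new barrier

The path-following analysis in [13, Section 3.1] uses four properties of the barrier:

- logarithmic homogeneity;
- property (B1);
- inequality (1.1) with $\kappa=1$;
- the fact that $g(x)+h$ is interior to the dual cone when $\|h\|_x^*<1$, which follows from (B2).

The barrier (3.1) has all four. The same analysis therefore allows the weight on the barrier to be multiplied by $1-1/(2+4\sqrt{\nu^*})$ after each full Newton step. When almost all variables belong to large families, this improves the iteration bound obtained there by a factor approaching $\sqrt2$. By Theorem 3.1, no barrier with these four properties has a smaller parameter.

The Hessian of (3.1) differs from that of $\Psi$ only in the diagonal entries of the parents. Its arrowhead blocks can be eliminated as in [13], so the linear system solved at each iteration keeps its order.

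This method takes steps of local length at most $\frac12$. For such steps, (B4) gives (1.1) with $\kappa=4$ for every barrier, which is why our results do not bound its iteration count from below.

### 4.2 Full Newton steps in the dual cone

On $C_r^*$, a barrier with linear parameter already violates Todd's inequality badly on steps of bounded local length.

**Theorem 4.1** *Fix $a\ge1$, and let $r$ be sufficiently large in terms of $a$. Let $F$ be a logarithmically homogeneous $\nu$-barrier for $C_r^*$ with $\nu\le ar$. Then, for some $c$, there is a full Newton step for $c^\top x+F(x)$ that ends in $\operatorname{int}C_r^*$, with decrement at most $10a^{3/2}$ before the step and at least $r/(36\sqrt a)$ after it.*

**Proof.** Apply Theorem 3.3 to $\max\{1,\kappa(F)\}^2F$. This gives $\max\{1,\kappa(F)\}^2\nu\ge r^3/64$, so $\kappa(F)\ge r/(8\sqrt a)$ for large $r$. Let $\kappa_0:=r/(9\sqrt a)$, and choose $x$ and $\hat x$ with
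$$\|R(x,\hat x)\|_x^*>\kappa_0\rho^2,\qquad\rho:=\|x-\hat x\|_{\hat x}.$$
Once $\kappa_0\ge4$, (B4) forces $\rho\ge\frac12$. Hence $\|R(x,\hat x)\|_x^*\ge\kappa_0/4$.

If $\rho\ge1$, then (2.8) gives $\kappa_0\le\nu/\rho+3\sqrt\nu+1$. So $\rho\le10a^{3/2}$ for large $r$, and this bound is trivial if $\rho<1$.

Finally, for $c:=g(\hat x)-\nabla^2F(\hat x)(x-\hat x)$, the Newton step from $\hat x$ ends at $x$. The decrements at the two points are $\rho$ and $\|R(x,\hat x)\|_x^*$. □

The theorem applies to the conjugate of Todd's barrier, discussed in [13, Section 2.5], and to the conjugate barrier computed in [6, Section 3.4]. It also applies to the canonical barrier [1, 4] and the universal barrier [7] of $C_r^*$.
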